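# Random projections of linear inequalities with balanced multipliers: the optimal number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poirion, Lourenço and Takeda proposed to aggregate the $m$ inequalities of a linear program in $n$ variables with a non-negative random matrix. Their error bound assumes a strictly positive optimal multiplier and depends on the ratio $\kappa$ between its largest and smallest entries. We determine how many aggregated constraints are needed under this assumption when the matrix is independent of the data. If $n,\kappa\to\infty$ and $\ln\kappa=o(\ln(m/n))$, there is a sharp threshold at $\kappa n\ln(m/n)$ rows. Above it, a random $0/1$ matrix preserves the optimal value exactly with high probability. Below it, every linear aggregation, even with signed entries and slack variables, is with high probability no better on some instance than deleting all $m$ inequalities. The bounds match up to constant factors whenever $n,\kappa\ge2$ and $m/(\kappa^2n)$ is large enough. The upper bound comes from an estimate of the total violation that holds for every feasible program on a compact convex domain. It extends to many constraints over a common semidefinite or second-order cone.

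## 1. Introduction

A random projection replaces the constraints of an optimization problem by a few random linear combinations of them. For equations, a matrix with the Johnson–Lindenstrauss property approximately preserves the optimal value [12, 18]. Inequalities are harder, because a combination with negative coefficients need not be valid. Poirion, Lourenço and Takeda [15] therefore studied the pair

$$
\mathcal P\ \left\{\begin{array}{ll}\inf\limits_x & c^\top x\\ & Ax\ge b\\ & x\in\mathcal X\end{array}\right.
\qquad\qquad
\mathcal P_S\ \left\{\begin{array}{ll}\inf\limits_x & c^\top x\\ & SAx\ge Sb\\ & x\in\mathcal X\end{array}\right.
$$

where $A\in\mathbb R^{m\times n}$ and $S\in\mathbb R^{k\times m}$ is the entrywise square of a Gaussian matrix. The closed convex set $\mathcal X\subseteq\mathbb R^n$ collects the constraints that are not aggregated. They also mention a second approach, in which slack variables are added before projecting:

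$$
\mathcal P^{\rm sl}_Q\ \left\{\begin{array}{ll}\inf\limits_x & c^\top x\\ & Q(Ax-b)\in Q(\mathbb R^m_+)\\ & x\in\mathcal X.\end{array}\right.
$$

This is a relaxation of $\mathcal P$ for every real matrix $Q$. Writing $v(\cdot)$ for the optimal value, we have $v(\mathcal P_S)\le v(\mathcal P_S^{\rm sl})\le v(\mathcal P)$ whenever $S\ge0$.

The analysis in [15] assumes that $Ax\ge b$ has an optimal multiplier $y$ with no zero entry. For $k=O(\varepsilon^{-2}\ln m)$, the stated relative error is $\varepsilon$ times a factor that involves $\max_i y_i/\min_i y_i$, together with several norms and angles attached to the instance. We call $\mathcal P$ *$\kappa$-balanced* if this ratio can be taken to be at most $\kappa$, and we ask what the best projection achieves on such problems.

Let $k^*(m,n,\kappa)$ be the least $k$ for which some random non-negative $k\times m$ matrix $S$ satisfies
$$\mathbb P\big(v(\mathcal P_S)=v(\mathcal P)\big)\ge1/2$$
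for every $\kappa$-balanced problem. We will prove that

$$
k^*(m,n,\kappa)=(1+o(1))\,\kappa n\ln\frac mn\qquad\text{if } n,\kappa\to\infty\ \text{ and }\ \ln\kappa=o\Big(\ln\frac mn\Big). \tag{1}
$$

Above the threshold, the error is zero with high probability (Theorem 12). Below it, for every random real matrix $Q$ there is a $\kappa$-balanced problem with $v(\mathcal P)=1$ and, with high probability, $v(\mathcal P_Q^{\rm sl})=\inf_{\mathcal X}c^\top x=0$ (Theorem 15). Hence (1) is unchanged if we allow slack variables and signed entries, or accept any fixed relative error below one.

Several earlier works are related to this question. Bluhm and Stilck França [4] reduce the order of a semidefinite constraint with positive maps. Dey and Xu [8] apply signed Gaussian matrices directly to inequalities; they bound the value from one side, but their projected problem is not a relaxation. Sampling individual constraints [6, 7] controls how many constraints are violated, though not by how much; see [10] for a geometric counterpart.

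The closest constructions are the regression sketches of Munteanu, Omlor and Woodruff [13, 14]. They subsample at geometric rates, add the sampled rows in buckets, and treat heavy coordinates with a denser block. Their parameter $\mu$, a ratio of positive to negative $\ell_1$ mass, plays the role of $\kappa$. For a different goal, namely constant-factor approximation of logistic regression, [14] uses $O(\mu n^{1+a}\ln^{2+4a}m)$ rows for fixed $a\in(0,1]$ and moderate $\mu$. Our matrix also mixes all scales and has a separate block for heavy coordinates. To our knowledge, neither the order $\kappa n\ln(m/n)$ nor the constant in (1) was known.

The upper bound combines a theorem of Campi and Garatti [7] with an inequality for random subsets, whose weights were suggested by Spitzer's lemma [17]. The lower bound is a barrier argument in the style of Batson, Spielman and Srivastava [2], run with the characteristic function of a cone [5, 9]. Its instances spread their mass over many scales, as do the hard instances for $\ell_1$ embeddings in [11]. No estimate from [15] is used.

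Section 2 collects known tools, and Section 3 proves two properties of aggregation matrices. Sections 4 and 5 contain the upper and lower bounds. Section 6 treats conic constraints. Table 1 lists the notation.

| Notation | Convention |
|---|---|
| $[m]$, $H_m$ | $\{1,\dots,m\}$ and $1+\frac12+\dots+\frac1m$ |
| $\mathbf 1$, $e_i$ | the vector of ones and the $i$th coordinate vector |
| $s_+$, $s_-$ | positive and negative parts, so that $s=s_+-s_-$ |
| $w(J)$ | $\sum_{i\in J}w_i$ |
| $n_\delta$ | $\big(\sqrt n+\sqrt{2\ln(1/\delta)}\big)^2$ |
| $\mathcal C_\eta$ | a sufficiently large constant depending only on $\eta$ |

*Table 1: Notation.*

## 2. Probabilistic tools

Let $\mathcal X\subseteq\mathbb R^n$ be closed and convex. Let $C,C_1,\dots,C_k$ be independent, identically distributed closed convex sets taking finitely many values. Put $V(x)=\mathbb P(x\notin C)$ and consider

$$\min\{c^\top x: x\in\mathcal X\cap C_1\cap\dots\cap C_k\}.\tag{2}$$

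**Proposition 1** (Campi–Garatti [7]). *Suppose that every intersection of $\mathcal X$ with possible values of $C$ has non-empty interior and contains a unique minimizer of $c^\top x$. Then, for $0<\pi<1$, the solution $\hat x$ of (2) satisfies*
$$\mathbb P(V(\hat x)>\pi)\le\sum_{i=0}^{n-1}\binom ki\pi^i(1-\pi)^{k-i}.$$

Our feasible sets may have empty interior, so we need the following variant.

**Corollary 2.** *Suppose only that $\mathcal X$ is compact and that some point of $\mathcal X$ lies in every value of $C$. Let $\pi,\delta\in(0,1)$ and $k\pi\ge n_\delta$. With probability at least $1-\delta$, problem (2) has an optimal solution $\hat x$ with $V(\hat x)\le\pi$.*

*Proof.* By Chernoff's inequality, the sum in Proposition 1 is at most $\exp(-(k\pi-n)^2/(2k\pi))\le\delta$.

For $h=1,2,\dots$, replace $\mathcal X$ and every value of $C$ by its closed $1/h$-neighbourhood. The resulting feasible sets are finite in number, compact, and have non-empty interior. Their support functions are differentiable almost everywhere, so some objective $c_h$ within distance $1/h$ of $c$ has a unique minimizer on each of them. Let $x_h$ and $V_h$ be the corresponding solution and violation probability. By Proposition 1, the event $E_h=\{V_h(x_h)\le\pi\}$ has probability at least $1-\delta$.

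The sample space is finite. Along a subsequence, therefore, $E_h$ is a fixed event $E$ and $x_h$ converges for every sample. The limit $\hat x$ is optimal for (2). If $\hat x$ lies outside a value of $C$, then $x_h$ eventually lies outside its $1/h$-neighbourhood. Hence $V(\hat x)\le\liminf V_h(x_h)\le\pi$ on $E$. ∎

**Lemma 3** ([1]). *A non-negative random variable $X$ with a log-concave density satisfies $\mathbb EX^j\le j!\,(\mathbb EX)^j$ for every integer $j\ge1$. In particular, $\mathbb Ee^X\le(1-\mathbb EX)^{-1}$ if $\mathbb EX<1$.*

**Definition 4.** An indexed family of subsets of $[m]$ is an *$(r,\xi)$-expander* if, for some $d\ge1$, every index lies in exactly $d$ members and every set $I$ with $|I|\le r$ meets at least $(1-\xi)d|I|$ members.

The next estimate is standard (cf. [3]).

**Lemma 5.** *For $1\le r\le m$ and $0<\xi<1$, there is an $(r,\xi)$-expander with at most $43\,r\xi^{-2}\ln(em/r)$ members.*

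*Proof.* Take $d=\lceil\xi^{-1}\ln(em/r)\rceil$ independent partitions of $[m]$, each assigning the indices independently and uniformly to $L=\lceil e^3r/\xi\rceil$ classes. Reveal the $dj$ assignments of a set of size $j\le r$ one by one. Each falls in an occupied class with conditional probability at most $j/L$. By Chernoff's inequality, some set of size $j$ has more than $\xi dj$ such repetitions with probability at most
$$\Big(\frac{em}j\Big)^j\Big(\frac{ej}{\xi L}\Big)^{\xi dj}\le\Big(\frac{em}j\cdot\frac jr\cdot\Big(\frac r{em}\Big)^2\Big)^j\le e^{-j}.$$
These bounds sum to less than one, and $dL\le43\,r\xi^{-2}\ln(em/r)$. ∎

## 3. Properties of random aggregation matrices

The rows of our matrices are indicator vectors of subsets of $[m]$. Throughout this section, $\alpha,w\in\mathbb R^m$ satisfy $0\le\alpha\le w$, and $W=w([m])>0$. In the application, $\alpha_i$ is the violation of the $i$th inequality and $w_i$ is the absolute value of its slack.

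**Definition 6.** A set $J\subseteq[m]$ is *dominated* by $i\in J$ if $\alpha_i>w(J\setminus\{i\})$. For $M\in[m]$, a random set has the *harmonic law* $\mathcal H(M)$ if its size equals $N\in[M]$ with probability $1/(NH_M)$ and it is uniform given its size.

**Lemma 7.** *Let $J$ have law $\mathcal H(M)$. Then*
$$\mathbb P(J\text{ is dominated})\ge\frac1{H_M}\sum_{i=1}^m\frac{\alpha_i}{W+\alpha_i m/M}.\tag{3}$$
*If $M=m$, then moreover*
$$\mathbb P(J\text{ is dominated})\ge\frac{\alpha([m])}{H_mW}.\tag{4}$$

*Proof.* Since $\alpha\le w$, a set is dominated by at most one index. We may therefore add the probabilities for the different indices.

Fix $i$ with $\alpha_i>0$ and put $w'_l=\min(w_l,\alpha_i)$. Then $w'_i=\alpha_i$ is a largest entry of $w'$. A set has $w$-weight below $\alpha_i$ if and only if it has $w'$-weight below $\alpha_i$.

Order $[m]$ uniformly at random. Let $G$ consist of the indices that are among the first $M$ and whose predecessors have total $w'$-weight below $\alpha_i$. Given that $i$ has position $N$, its predecessors form a uniform $(N-1)$-subset $J_N$ of $[m]\setminus\{i\}$. Hence
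$$\mathbb P(J\text{ is dominated by }i)=\sum_{N=1}^M\frac1{NH_M}\cdot\frac Nm\,\mathbb P(w(J_N)<\alpha_i)=\frac{\mathbb P(i\in G)}{H_M}.$$

If $l\in G$ and we exchange the positions of $l$ and $i$, the $w'$-weight preceding the old position of $l$ does not increase. Thus $i\in G$ in the new order, and $\mathbb P(l\in G)\le\mathbb P(i\in G)$ for all $l$.

The set $G$ is an initial segment of the order, and either $|G|=M$ or $w'(G)\ge\alpha_i$. Therefore
$$1\le\mathbb E\Big[\frac{w'(G)}{\alpha_i}+\frac{|G|}M\Big]\le\mathbb P(i\in G)\Big(\frac W{\alpha_i}+\frac mM\Big),$$
which gives (3). If $M=m$, then $|G|=M$ implies $i\in G$. So $w'(G)\ge\alpha_i$ always holds, and the term $|G|/M$ can be omitted. This gives (4). ∎

A uniform random permutation has on average $1/N$ cycles of length $N$. Thus (4) says that it has on average at least $\alpha([m])/W$ dominated cycles.

When $M<m$, the bound (3) is weak on the largest entries of $\alpha$. We control these entries by adapting an argument from [3].

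**Lemma 8.** *Let $t\ge1$ be an integer with $3t\le m$. If no member of a $(3t,\xi)$-expander is dominated, then $\alpha(I)\le8\xi W$ whenever $|I|\le t$.*

*Proof.* Let $I_0$ consist of $I$ and the $t$ indices of largest weight $w$ outside $I$. Split the remaining indices, in decreasing order of weight, into groups $I_1,I_2,\dots$ of size $t$, the last possibly smaller. Then $w_l\le w(I_{h-1})/t$ for $l\in I_h$ and $h\ge1$.

Order $I_0$ by decreasing weight. For each member $F$ that meets $I_0$, let $i_F$ be the first element of $F\cap I_0$. Since $F$ is not dominated,
$$\alpha(F\cap I_0)\le\alpha_{i_F}+w(F\setminus\{i_F\})\le2w(F\setminus\{i_F\}).$$
Let $f_l$ count the members $F$ meeting $I_0$ for which $l\in F\setminus\{i_F\}$. Summing over $F$ gives $d\,\alpha(I_0)\le2\sum_lf_lw_l$.

Expansion of the first $j$ elements of $I_0$ shows that their counts $f_l$ sum to at most $\xi dj$. Summation by parts gives $\sum_{l\in I_0}f_lw_l\le\xi d\,w(I_0)$.

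For $h\ge1$, expansion of $I_0\cup I_h$ gives $\sum_{l\in I_h}f_l\le3\xi dt$. Hence $\sum_{l\in I_h}f_lw_l\le3\xi d\,w(I_{h-1})$. Altogether $\sum_lf_lw_l\le4\xi dW$, which proves the claim. ∎

## 4. The projected problem

From now on $\mathcal P$ is feasible. We call it *$\kappa$-balanced* if it satisfies the following hypothesis.

**Hypothesis 9.** *The value $v(\mathcal P)$ is finite, and there is $y\in\mathbb R^m$ such that*

*(i) $c^\top x-y^\top(Ax-b)\ge v(\mathcal P)$ for all $x\in\mathcal X$;*

*(ii) $\min_iy_i>0$ and $\max_iy_i\le\kappa\min_iy_i$.*

**Remark 10.** Like the corresponding assumption of [15], this hypothesis is restrictive: all $m$ inequalities are tight at every optimal solution. Someone who knew this in advance could treat them as equations. Our question concerns projections that give a valid relaxation for every input. The main estimate below does not need Hypothesis 9.

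### 4.1. Bounding the violation

For $s=Ax-b$, define the *relative violation*
$$\operatorname{viol}(x)=\frac{\|s_-\|_1}{\|s\|_1},$$
with $\operatorname{viol}(x)=0$ if $s=0$.

**Proposition 11.** *Let $m\ge n$ and $\varepsilon,\delta,\eta\in(0,1)$. For each of the following two random $0/1$ matrices $S$, and every feasible problem $\mathcal P$ with $\mathcal X$ compact, the problem $\mathcal P_S$ has an optimal solution $\hat x$ with $\operatorname{viol}(\hat x)\le\varepsilon$, with probability at least $1-\delta$.*

*(a) The matrix with $\lceil n_\delta H_m/\varepsilon\rceil$ independent rows of law $\mathcal H(m)$.*

*(b) A matrix, constructed in the proof from $m,n,\varepsilon,\delta,\eta$ alone, whose number of rows is at most*
$$(1+\eta)\,\frac{n_\delta}\varepsilon\Big(\ln\frac mn+\mathcal C_\eta\Big).$$

*Proof.* Given $x$, put $s=Ax-b$, $\alpha=s_-$ and $w_i=|s_i|$. If $J$ is dominated, then $s(J)<0$, so $x$ violates the aggregated constraint indexed by $J$.

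(a) By (4), every $x$ with $\operatorname{viol}(x)>\varepsilon$ violates a random row with probability greater than $\pi=\varepsilon/H_m$. The result follows from Corollary 2.

(b) If $m\le n/\varepsilon$, take the identity matrix. Otherwise set
$$\theta=\frac\eta4,\qquad a=\frac{\theta^3}{20000},\qquad t=\lfloor a\varepsilon n\rfloor,\qquad M=\min\Big\{m,\Big\lceil\frac m{\theta an}\Big\rceil\Big\},\qquad\pi=\frac{1-\theta}{1+\theta}\cdot\frac\varepsilon{H_M}.$$
The matrix has two blocks. The first is a fixed $(3t,\theta\varepsilon/8)$-expander from Lemma 5, omitted if $t=0$. The second has $\lceil n_\delta/\pi\rceil$ independent rows of law $\mathcal H(M)$.

We first count the rows. If $t\ge1$, then $t\ge a\varepsilon n/2$. Since $1/\varepsilon<m/n$, this gives $m/t\le(2/a)(m/n)^2$. The first block thus has at most
$$\frac{8256\,t}{\theta^2\varepsilon^2}\ln\frac mt\le\theta\,\frac n\varepsilon\Big(\ln\frac mn+\mathcal C_\eta\Big)$$
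rows. Also $H_M\le\ln(m/n)+\mathcal C_\eta$ and $\theta+\frac{1+\theta}{1-\theta}\le1+\eta$. The stated bound follows after increasing $\mathcal C_\eta$.

Now let $x$ satisfy the first block, with $\operatorname{viol}(x)>\varepsilon$. We claim that a set of law $\mathcal H(M)$ is dominated with probability greater than $\pi$. If $M=m$, this follows from (4). Otherwise $m/M\le\theta an$. Normalize so that $W=1$, and let $f(z)=z/(1+zm/M)$. There are two cases.

- If $t=0$, then $\varepsilon m/M\le\theta$. Since $f$ is increasing and subadditive, $\sum_if(\alpha_i)>f(\varepsilon)\ge\varepsilon/(1+\theta)$.
- If $t\ge1$, Lemma 8 shows that the $t$ largest entries of $\alpha$ sum to at most $\theta\varepsilon$. The other entries sum to more than $(1-\theta)\varepsilon$. Each of them is at most $\theta\varepsilon/t\le2\theta/(an)$, so it satisfies $\alpha_im/M\le2\theta^2\le\theta$. Hence $\sum_if(\alpha_i)>(1-\theta)\varepsilon/(1+\theta)$.

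In both cases (3) proves the claim. We add the first block to the constraints defining $\mathcal X$ and apply Corollary 2. ∎

For example, consider packing constraints $Bx\le\mathbf 1$ with $B\ge0$ and compact $\mathcal X\subseteq\mathbb R^n_+$. Here $\|s_+\|_1\le m$, so the average overload $\frac1m\|(B\hat x-\mathbf 1)_+\|_1$ is at most $\varepsilon/(1-\varepsilon)$, however large the entries of $B$ are.

### 4.2. Preserving the optimal value

**Theorem 12.** *Let $m\ge n$, $\kappa\ge1$ and $\delta,\eta\in(0,1)$. There is a random $0/1$ matrix $S$ with at most*
$$(1+\eta)(\kappa+1)\,n_\delta\Big(\ln\frac mn+\mathcal C_\eta\Big)$$
*rows such that every $\kappa$-balanced problem satisfies $v(\mathcal P_S)=v(\mathcal P)$ with probability at least $1-\delta$. The same conclusion holds for $\lceil(\kappa+1)n_\delta H_m\rceil$ independent rows of law $\mathcal H(m)$.*

*Proof.* Take $\varepsilon=1/(\kappa+1)$. If $x\in\mathcal X$ and $\operatorname{viol}(x)\le\varepsilon$, then $s=Ax-b$ satisfies
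$$y^\top s\ge(\min_iy_i)\big(\|s_+\|_1-\kappa\|s_-\|_1\big)\ge0.$$
Hypothesis 9(i) then gives $c^\top x\ge v(\mathcal P)$.

Apply Proposition 11 with $\mathcal X$ intersected with the ball of radius $R$, where $R$ is large enough to keep $\mathcal P$ feasible. With probability at least $1-\delta$, no feasible point of $\mathcal P_S$ in this ball has objective below $v(\mathcal P)$. These events decrease with $R$, so their intersection also has probability at least $1-\delta$. On it $v(\mathcal P_S)\ge v(\mathcal P)$, and the reverse inequality always holds. ∎

## 5. A lower bound for all linear maps

Let $Q\in\mathbb R^{k\times m}$, and let $\mathcal G$ be the set of non-negative vectors in its row space. By Farkas' lemma,

$$Qs\in Q(\mathbb R^m_+)\iff g^\top s\ge0\ \text{ for all } g\in\mathcal G.\tag{5}$$

The cone $\mathcal G$ has dimension at most $k$, but it may have exponentially many extreme rays. We therefore need an argument that uses only its dimension.

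### 5.1. Constructing a feasible direction

Fix positive integers $q$ and $\nu$. For $t=1,\dots,q\nu$, draw $l_t$ uniformly from $[m]$ and $U_t$ uniformly from $(0,1)$, all independently. Put $a_t=\min(\nu,1/U_t)$. Then

$$\mathbb P(a_t>z)\le\frac1z\quad(z>0),\qquad\mathbb Ea_t=\Lambda:=1+\ln\nu,\qquad\mathbb Ea_t^2\le2\nu.\tag{6}$$

Let $B$ be the $m\times q$ matrix with columns
$$B_j=\sum_{t\in T_j}a_te_{l_t},\qquad T_j=\{(j-1)\nu+1,\dots,j\nu\}.$$
The logarithm in (1) comes from (6): the tail bound is independent of $\nu$, while the mean grows like $\ln\nu$. This subsection proves the following statement.

**Proposition 13.** *Let $\mathcal G\subseteq\mathbb R^m_+$ be a fixed non-zero closed convex cone of dimension at most $K$, where $K$ is real. Put $\rho=q\Lambda/K$. Let $\mu,\theta\in(0,1)$ and $0<u\le\nu$. With probability at least*
$$1-\frac1\theta\Big(\sqrt{\frac uq}+\frac3\Lambda+\frac1{\sqrt{uq\Lambda}}\Big),\tag{7}$$
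*there are $\gamma\ge1$ and $z\in\mathbb R^q_+$ such that*
$$g^\top(\gamma\mathbf 1-Bz)\ge0\quad\text{for all }g\in\mathcal G,\tag{8}$$
$$\gamma-1-\ln\gamma\le(1+\theta)\,u\rho\ln\frac1{1-\mu},\tag{9}$$
$$\frac{\|Bz\|_1}m\ge u\mu\rho\Big(\frac{1-e^{-u}}u-\theta\Big).\tag{10}$$

We first introduce the barrier used in the proof. Let $k'=\dim\mathcal G$, and let $dg$ be Lebesgue measure on the span of $\mathcal G$. Define
$$\Omega=\{r\in\mathbb R^m:g^\top r>0\ \text{ for all }g\in\mathcal G\setminus\{0\}\},\qquad F(r)=\ln\int_{\mathcal G}e^{-g^\top r}\,dg.$$
The set $\Omega$ is open and contains $\mathbf 1$. The function $F$ is finite and smooth on $\Omega$, and it is non-increasing in each coordinate. Put $p(r)=-\nabla F(r)$.

**Lemma 14.** *Let $r\in\Omega$.*

*(i) We have $p(r)\in\mathcal G$, $\ p(r)^\top r=k'$, and $F(\gamma r)=F(r)-k'\ln\gamma$ for $\gamma>0$.*

*(ii) If $h\in\mathbb R^m_+$ and $p(r)^\top h<1$, then $r-h\in\Omega$ and $F(r-h)\le F(r)-\ln(1-p(r)^\top h)$.*

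*(iii) There is a least $\lambda\ge0$ with $\|p(r+\lambda\mathbf 1)\|_1\le K$. It satisfies $F(r+\lambda\mathbf 1)\le F(r)-K\lambda$.*

*Proof.* Let $g$ be a random point of $\mathcal G$ with density proportional to $e^{-g^\top r}$.

(i) Differentiation gives $p(r)=\mathbb Eg\in\mathcal G$. A change of variables gives the formula for $F(\gamma r)$. Its derivative at $\gamma=1$ gives $p(r)^\top r=k'$.

(ii) The variable $g^\top h$ is non-negative and has mean $p(r)^\top h$. Unless it vanishes identically, it has a log-concave density, because marginals of log-concave densities are log-concave [16]. By Lemma 3,
$$e^{F(r-\tau h)-F(r)}=\mathbb Ee^{\tau g^\top h}\le\frac1{1-\tau p(r)^\top h}$$
for $\tau=1$ and also for some $\tau>1$. The first choice gives the inequality.

For the second choice, finiteness of the integral forces $r-\tau h$ to have non-negative inner product with every point of $\mathcal G$. Otherwise the integrand would exceed one on a set of infinite measure. Since $r-h$ lies strictly between $r$ and $r-\tau h$, it belongs to $\Omega$.

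(iii) By (i), $\|p(r+\mathbf 1)\|_1\le p(r+\mathbf 1)^\top(r+\mathbf 1)=k'\le K$. Thus $\lambda$ exists by continuity. For $0\le\tau<\lambda$, the derivative of $F(r+\tau\mathbf 1)$ equals $-\|p(r+\tau\mathbf 1)\|_1<-K$. ∎

*Proof of Proposition 13.* Put $\bar z=u\mu m/(K\nu)$ and $r_0=\mathbf 1$. We reveal the pairs $(l_t,a_t)$ in order and maintain

$$r_t\in\Omega,\qquad\|p(r_t)\|_1\le K.\tag{11}$$

This holds for $t=0$ by Lemma 14(i). At step $t$, write $p=p(r_{t-1})$ and set
$$\zeta_t=\min\Big\{\bar z,\frac\mu{a_tp_{l_t}}\Big\},\qquad\sigma_t=\frac{\zeta_ta_tp_{l_t}}\mu\in[0,1],$$
with $\zeta_t=\bar z$ if $p_{l_t}=0$. By Lemma 14(ii), the vector $r_{t-1}-\zeta_ta_te_{l_t}$ lies in $\Omega$. Let $\lambda_t$ be the number that Lemma 14(iii) associates with it, and put
$$r_t=r_{t-1}-\zeta_ta_te_{l_t}+\lambda_t\mathbf 1.$$
Then (11) holds. Since $\sigma\mapsto-\ln(1-\mu\sigma)$ is convex, we also have

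$$F(r_t)\le F(r_{t-1})+\sigma_t\ln\frac1{1-\mu}-K\lambda_t.\tag{12}$$

Define $\gamma=1+\sum_t\lambda_t$ and $z_j=\min_{t\in T_j}\zeta_t$. Then $\gamma\mathbf 1-Bz\ge r_{q\nu}\in\Omega$, which proves (8).

Next we bound $\gamma$. Since $r_{q\nu}\le\gamma\mathbf 1$, we have $F(r_{q\nu})\ge F(\mathbf 1)-K\ln\gamma$. Summing (12) gives
$$K(\gamma-1-\ln\gamma)\le\ln\frac1{1-\mu}\sum_t\sigma_t.$$
Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ pairs. By (6) and (11),
$$\mathbb E[\sigma_t^2\mid\mathcal F_{t-1}]\le\mathbb E[\sigma_t\mid\mathcal F_{t-1}]\le\frac{\bar z\Lambda K}{\mu m}=\frac{u\Lambda}\nu.$$
The conditional means therefore sum to at most $uq\Lambda$, and the centred sum has variance at most $uq\Lambda$. By Markov's inequality,
$$\sum_t\sigma_t\le(1+\theta)uq\Lambda=(1+\theta)u\rho K$$
except with probability at most $1/(\theta\sqrt{uq\Lambda})$. This proves (9).

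It remains to bound $\|Bz\|_1$. For $0<\tau\le1$, (6) and (11) give
$$\mathbb P(\zeta_t<\tau\bar z\mid\mathcal F_{t-1})\le\frac1m\sum_{l=1}^m\frac{\tau\bar z\,p_l(r_{t-1})}\mu\le\frac{\tau u}\nu.$$
Let $\chi_j=z_j/\bar z\in[0,1]$ and $\bar\chi_j=\mathbb E[\chi_j\mid\mathcal F_{(j-1)\nu}]$. Conditioning successively on the steps in $T_j$, we obtain
$$\bar\chi_j\ge\int_0^1\Big(1-\frac{\tau u}\nu\Big)^\nu d\tau\ge\frac\nu{\nu+1}\cdot\frac{1-e^{-u}}u\ge\frac{1-e^{-u}}u-\frac1\nu.$$
The integral is also at least $1-u$. Hence the conditional variance of $\chi_j$ is at most $1-\bar\chi_j\le u$.

By (6), $\beta_j=\|B_j\|_1/(\nu\Lambda)$ has mean one and variance at most $2/\Lambda^2$. We have
$$\frac{\|Bz\|_1}m=u\mu\rho\cdot\frac1q\sum_j\chi_j\beta_j\ge u\mu\rho\Big(\frac{1-e^{-u}}u-\Delta\Big),$$
where
$$\Delta=\frac1\nu+\frac1q\Big|\sum_j(\chi_j-\bar\chi_j)\Big|+\frac1q\sum_j|\beta_j-1|.$$
Since $\nu\ge\Lambda$, the two variance bounds give $\mathbb E\Delta\le\sqrt{u/q}+3/\Lambda$. Inequality (10) holds when $\Delta\le\theta$. Markov's inequality and a union bound now give (7). ∎

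### 5.2. Bounding the number of rows

**Theorem 15.** *For every $\eta\in(0,1)$ there is a constant $\mathcal C_\eta$ with the following property. Let $n\ge2$, $\kappa\ge1+\eta$ and $m\ge\mathcal C_\eta\kappa n$. Let $Q$ be a random real $k\times m$ matrix with arbitrary law. Assume that either*

*(a) $k\le\mathcal C_\eta^{-1}\,\kappa n\ln\dfrac m{\kappa n}$, or*

*(b) $n,\kappa\ge\mathcal C_\eta$ and $k\le(1-\eta)\,\kappa n\ln\dfrac m{\kappa n}$.*

*Then there is a $\kappa$-balanced problem, with $\mathcal X$ a half-space, such that $v(\mathcal P)=1$ and, with probability at least $1-\eta$,*
$$v(\mathcal P^{\rm sl}_Q)=\min_{x\in\mathcal X}c^\top x=0.$$

*Proof.* We construct a random problem for which every fixed $Q$ gives the value $0$ with probability at least $1-\eta$. Averaging over $Q$ then yields a fixed problem as in the statement.

The parameters $\theta,\mu,u$ will depend only on $\eta$. Put
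$$q=n-1,\qquad\nu=\Big\lfloor\frac{\theta m}{\kappa n}\Big\rfloor,\qquad\ell=\ln\frac m{\kappa n}.$$
If $\mathcal C_\eta$ is large, then $\nu\ge u$ and $\Lambda\ge(1-\theta)\ell$, and $\Lambda$ is as large as we wish.

Draw $B$ as in Section 5.1. Let $y_i=\kappa$ if the $i$th row of $B$ is non-zero, and $y_i=1$ otherwise. Define
$$A=(\mathbf 1,\,-B),\qquad b=\frac{\mathbf 1}{\|y\|_1},\qquad c=A^\top y,\qquad\mathcal X=\{x:c^\top x\ge0\}.$$
The point $x^\circ=e_1/\|y\|_1$ satisfies $Ax^\circ=b$ and $c^\top x^\circ=1$. Moreover, $c^\top x-y^\top(Ax-b)=1$ for all $x$. Hence $v(\mathcal P)=1$ and $\mathcal P$ is $\kappa$-balanced.

If $\mathcal G=\{0\}$, then (5) shows that the projected constraints are vacuous, and we are done. Otherwise, suppose that $(\gamma,z)$ satisfies (8) and

$$(1+\theta)\gamma<\frac{\kappa\|Bz\|_1}m.\tag{13}$$

Since $\|y\|_1\le m+\kappa q\nu\le(1+\theta)m$, we get
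$$c^\top(\gamma,z)=\gamma\|y\|_1-\kappa\|Bz\|_1<0.$$
By (5) and (8), the whole ray from $x^\circ$ in the direction $(\gamma,z)$ satisfies the projected constraints. Following it to the boundary of $\mathcal X$ gives $v(\mathcal P_Q^{\rm sl})=0$.

In each case we will choose $\rho$ so that $K=q\Lambda/\rho\ge k$, and deduce (13) from Proposition 13.

*Case (b).* Take $\rho=(1+\eta/2)/\kappa$. Choose $\mu<1$ and $u>0$ with $\mu(1-e^{-u})(1+\eta/2)>1$. Then choose $\theta$ so small that
$$\mu(1-e^{-u}-u\theta)(1+\eta/2)>(1+\theta)^2,\qquad\frac{(1-\theta)^2}{1+\eta/2}\ge1-\eta.$$
For large $\mathcal C_\eta$ we have $q\ge(1-\theta)n$, so $K\ge(1-\eta)\kappa n\ell\ge k$. The probability (7) is at least $1-\eta$, because $q$ and $\Lambda$ are large.

The right side of (9) tends to zero as $\kappa\to\infty$, so we may assume that it forces $\gamma\le1+\theta$. By (10), $\kappa\|Bz\|_1/m>(1+\theta)^2$. This proves (13).

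*Case (a).* Choose $\theta\in(0,1/3)$ with
$$\frac{(1+\theta)^2}{(1-\theta)^2(1+\eta)}<1-3\theta,$$
and set
$$\mu=\theta,\qquad u=\Big(\frac{\theta\eta}2\Big)^2,\qquad R=\frac{(1+\theta)\ln(1/\theta)}{\theta(1-\theta)},\qquad\rho=\frac R{u\mu\kappa}.$$
Since $q\ge n/2$, we have $K\ge\kappa n\ell/\mathcal C_\eta\ge k$ for large $\mathcal C_\eta$. The probability (7) is at least $1-\eta$, because $\sqrt u/\theta=\eta/2$ and $\Lambda$ is large.

As $(1-e^{-u})/u\ge1-\theta$, (10) gives $\kappa\|Bz\|_1/m\ge(1-2\theta)R$. On the other hand, we have $\ln(\theta\gamma)\le\theta\gamma-1$ and $\ln\frac1{1-\mu}\le\frac\mu{1-\theta}$. Thus (9) gives
$$(1-\theta)\gamma\le\ln\frac1\theta+\frac{1+\theta}{1-\theta}\cdot\frac R\kappa.$$
Using $\kappa\ge1+\eta$, we conclude that $(1+\theta)\gamma<\theta R+(1-3\theta)R=(1-2\theta)R$. This proves (13). ∎

### 5.3. Interpretation of the bounds

**Corollary 16.** *Formula (1) holds. Moreover, there is an absolute constant $\mathcal C$ such that*
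$$k^*(m,n,\kappa)=\Theta\big(\kappa n\ln(m/n)\big)$$
*uniformly for $n,\kappa\ge2$ and $m\ge\mathcal C\kappa^2n$.*

*Proof.* Apply Theorem 12 with $\delta=1/2$, and Theorem 15 with $\eta<1/2$ together with $v(\mathcal P_S)\le v(\mathcal P_S^{\rm sl})$. In the regime of (1), we have $n_\delta\sim n$, $\kappa+1\sim\kappa$ and $\ln(m/(\kappa n))\sim\ln(m/n)\to\infty$, and $\eta$ can be arbitrarily small. In the second regime, $\ln(m/(\kappa n))\ge\frac12\ln(m/n)$. ∎

The same proof works for any fixed success probability in $(0,1)$, so the threshold is sharp. The proof of Theorem 12 used only the conclusion of Proposition 11. The number of rows in Proposition 11(b) is therefore also asymptotically optimal as $\eta\to0$, for fixed $\delta$, when $n\to\infty$, $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln(m/n))$.

Theorem 15 also limits possible improvements of [15]. Take $\kappa=2$ and let $m$ be a large constant multiple of $n$. A relative error below one on all such problems already requires $\Omega(m)$ rows. Hence, with $O(\varepsilon^{-2}\ln m)$ rows, the instance-dependent factor in [15] cannot be replaced by a function of $\kappa$, whichever matrix is used.

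**Remark 17.** The squared Gaussian matrix needs exponentially many rows to preserve the value of all $\kappa$-balanced problems, for any fixed $\kappa>1$. Let $m$ be even, $n=1$, $\mathcal X=\mathbb R$, $b=0$ and $1<\sigma<\kappa$. Put $(A_i,y_i)=(\sigma,1)$ on half of the indices and $(A_i,y_i)=(-1,\kappa)$ on the others. With $c=A^\top y<0$, the problem is $\kappa$-balanced and has value $0$.

The projected problem is unbounded unless $(SA)_j<0$ for some $j$. For each row, this has probability $\mathbb P(X'>\sigma X)$, where $X$ and $X'$ are independent $\chi^2_{m/2}$ variables. Taking $\lambda=(\sigma-1)/(4\sigma)$ gives
$$\mathbb P(X'>\sigma X)\le\mathbb Ee^{\lambda(X'-\sigma X)}=\Big(\frac{4\sigma}{(1+\sigma)^2}\Big)^{m/4}.$$
By comparison, $O(\kappa\ln m)$ harmonic rows preserve the value of this problem with probability at least $1/2$.

## 6. The conic case

The conclusion of [15] asks how to handle second-order cone constraints and large numbers of small semidefinite constraints. When the multipliers are balanced, the matrices of Section 4 apply without change.

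Let $\mathcal K$ be a closed convex cone with non-empty interior in a Euclidean space, and let $\mathcal K^*$ be its dual cone. Given affine maps $s_1,\dots,s_m$ from $\mathbb R^n$ to this space, consider

$$
\mathcal P^{\mathcal K}\ \left\{\begin{array}{ll}\inf\limits_x & c^\top x\\ & s_i(x)\in\mathcal K,\ \ i\in[m]\\ & x\in\mathcal X\end{array}\right.
\qquad
\mathcal P^{\mathcal K}_S\ \left\{\begin{array}{ll}\inf\limits_x & c^\top x\\ & \sum_iS_{ji}s_i(x)\in\mathcal K,\ \ j\in[k]\\ & x\in\mathcal X.\end{array}\right.
$$

**Theorem 18.** *Let $m\ge n$ and $\kappa>1$, and let $v(\mathcal P^{\mathcal K})$ be finite. Suppose that there are $\bar y\in\mathcal K^*$ and $y_1,\dots,y_m$ with $y_i-\bar y\in\mathcal K^*$ and $\kappa\bar y-y_i\in\mathcal K^*$ for all $i$, such that*
$$c^\top x-\sum_i\langle y_i,s_i(x)\rangle\ge v(\mathcal P^{\mathcal K})\quad\text{for all }x\in\mathcal X.$$
*Then each of the matrices in Theorem 12 satisfies $v(\mathcal P^{\mathcal K}_S)=v(\mathcal P^{\mathcal K})$ with probability at least $1-\delta$.*

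*Proof.* The set $\mathcal U=\mathcal K^*\cap(\bar y-\mathcal K^*)$ is compact and contains $0$. Put $\psi(s)=\max_{u\in\mathcal U}\langle u,s\rangle\ge0$. Given $x$, write $s_i=s_i(x)$ and define
$$\alpha_i=\psi(-s_i),\qquad w_i=\psi(s_i)+\psi(-s_i),\qquad\operatorname{viol}(x)=\frac{\alpha([m])}{w([m])},$$
with $0/0=0$.

Suppose that $\sum_{l\in J}s_l\in\mathcal K$. For $i\in J$ and $u\in\mathcal U$,
$$\langle u,-s_i\rangle\le\sum_{l\in J\setminus\{i\}}\langle u,s_l\rangle\le w(J\setminus\{i\}).$$
So $J$ is not dominated. The proof of Proposition 11 uses only this implication and the fact that the aggregated constraints are closed, convex and valid. Its conclusion therefore holds for $\mathcal P^{\mathcal K}$.

The symmetry $u\mapsto\bar y-u$ of $\mathcal U$ gives $\langle\bar y,s\rangle=\psi(s)-\psi(-s)$. Since $(y_i-\bar y)/(\kappa-1)\in\mathcal U$, we obtain $\langle y_i,s_i\rangle\ge\psi(s_i)-\kappa\psi(-s_i)$. Thus $\operatorname{viol}(x)\le1/(\kappa+1)$ implies $\sum_i\langle y_i,s_i\rangle\ge0$. We conclude as in Theorem 12. ∎

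The number of aggregated constraints does not depend on the dimension of $\mathcal K$. For a semidefinite cone, the assumption holds when all eigenvalues of the optimal multipliers $y_i$ are positive and within a factor $\kappa$ of each other.

## 7. Conclusion and future works

For $\kappa$-balanced linear programs, data-independent aggregation passes from no guarantee to exact preservation of the value at $\kappa n\ln(m/n)$ rows, when $n$ and $\kappa$ are large and $\ln\kappa=o(\ln(m/n))$. Matrices with entries in $\{0,1\}$ attain this threshold, and slack variables do not lower it.

Two parameter ranges remain open. For fixed $\kappa>1$ and large $m/n$, we have found the order of $k^*$ but not its leading constant. When $m$ is close to $\kappa n$, our upper bound contains $\ln(m/n)$ and our lower bound contains $\ln(m/(\kappa n))$, and we do not know which is closer to the truth.
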